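# A short proof of GCV optimality for additive wavelet series estimators, under corrected assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Amato and Antoniadis (2001) state that generalized cross-validation (GCV) selects the levels of a bivariate additive wavelet estimator in an asymptotically optimal way and attains the univariate rate of convergence. Their proof appeals to a general model selection theorem. We give a direct proof, based on an identity for the mean of the criterion and a fourth moment bound. The printed statement needs three more hypotheses. The rate requires a balance condition on the error variances, which holds in particular when they are constant. For optimality we also require that the design cover the unit square and that the best risk decrease more slowly than $1/n$. Counterexamples show that none of the three can be omitted. With them, all the original conclusions follow from the original moment and dimension assumptions, in mean as well as in probability.

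Keywords: ADDITIVE MODEL; WAVELET SERIES; GENERALIZED CROSS-VALIDATION; ORACLE INEQUALITY

## 1 Introduction

An additive regression function can be estimated at the rate available for a function of one variable (Stone, 1985). A series estimator achieves this rate when its length is matched to the smoothness of the components. Since the smoothness is unknown, the length has to be chosen from the data, and the GCV criterion of Craven and Wahba (1979) is a common way of doing so. Andrews and Whang (1990) studied additive series estimators with fixed and data-dependent truncation. Amato and Antoniadis (2001) developed the wavelet version. Their main adaptation result, Theorem 3, concerns the optimality and the rate of the GCV choice.

They deduce that theorem from Andrews (1991), which builds on Li (1987). In Li's approach one first proves the optimality of Mallows' $C_L$. One then views GCV as $C_L$ applied to an auxiliary "nil-trace" estimator and transfers the conclusion to the original estimator. Shao (1997) analyzes GCV through its relation to criteria of AIC type. Bounds in expectation are known for $C_p$-type criteria under moment conditions (Baraud, 2000), and for multiplicative criteria under Gaussian errors, with a leading constant larger than one (Baraud, Giraud and Huet, 2009).

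The proof given here works with GCV itself. After the squared norm of the noise is subtracted, the criterion is a quadratic polynomial in the errors, with an explicit mean. The GCV denominator can only increase the main term of this mean, so it needs to be close to one only at the best model. A single sum of fourth moments controls all the fluctuations. We therefore need no auxiliary estimator, no theorem on another criterion, no variance estimate, and no preliminary proof that the selected dimension is $o(n)$.

The ingredients are classical. Craven and Wahba (1979) compared the expected criterion with the risk. Subtracting the noise norm and summing moment bounds over the models are devices used by Li (1987). The moment bound is a case of the inequality of Whittle (1960), which we reprove in a few lines. The simplification comes from applying them to the whole criterion at once.

The theorem cannot be proved exactly as printed, because in that form it is false. In particular, GCV can miss the rate when the error variance depends on the covariates. Andrews (1991) already needed an extra condition for GCV under heteroscedasticity, and Arlot (2008) proved a related failure of $C_p$ for regressograms. We add a balance condition on the variances and, for optimality only, assume a design with full support and a best risk of larger order than $1/n$.

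Section 2 describes the estimator and states the results. Section 3 shows when the added assumptions hold and why they cannot be dropped. The Appendix lists the assumptions and contains the proofs.

## 2 Wavelet series estimation with data-driven truncation

We observe

$$Y_t=m(X_t)+U_t,\qquad m(x)=m^1(x^1)+m^2(x^2),\qquad t=1,\dots,n, \tag{1}$$

with $X_t\in[0,1]^2$. Unless otherwise stated, probabilities and expectations are conditional on the design. The errors are independent and centered, with variances $\sigma_t^2$. Put $\Sigma=\mathrm{diag}(\sigma_1^2,\dots,\sigma_n^2)$ and $\bar\sigma^2=n^{-1}\operatorname{tr}\Sigma$. Bold letters denote vectors in $\mathbb R^n$, and $\|\cdot\|$ is the Euclidean norm.

Let $V_J$, $J\ge J_0$, be the multiresolution spaces on $[0,1]$ of Cohen, Daubechies and Vial (1993). For $K=(K_1,K_2)=(2^{J_1},2^{J_2})$, let $S_K$ be the space of functions $g_1(x^1)+g_2(x^2)$ with $g_i\in V_{J_i}$. The least squares fit from $S_K$ is $\hat{\mathbf m}_K=P_K\mathbf Y$, where $P_K$ is an orthogonal projector. We write

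$$k=K_1+K_2,\qquad d_K=\operatorname{tr}P_K\le k,\qquad v_K=\operatorname{tr}(P_K\Sigma),\qquad \mathbf b_K=(I-P_K)\mathbf m .$$

The loss and the risk are

$$L_K=\|\hat{\mathbf m}_K-\mathbf m\|^2=\|\mathbf b_K\|^2+\mathbf U^TP_K\mathbf U,\qquad R_K=\mathbb EL_K=\|\mathbf b_K\|^2+v_K, \tag{2}$$

and the mean average squared error is $\mathrm{MASE}(\hat{\mathbf m}_K,\mathbf m)=R_K/n$. We also use the nominal risk

$$\rho_K=\|\mathbf b_K\|^2+\bar\sigma^2k .$$

For completeness we first recall the two results of Amato and Antoniadis (2001) on nonrandom truncation, keeping their numbering.

**Theorem 1**
*Suppose that $U_t=U_t^1+U_t^2$, where the $U_t^i$ are independent and centered, with variances in $[\tau_*,\tau^*]\subset(0,\infty)$. Let $R^i$ be the risk of the least squares fit from $V_{J_i}$ to the data $m^i(X_t^i)+U_t^i$. Then $R_K\le2(\tau^*/\tau_*)(R^1+R^2)$.*

**Theorem 2**
*Under Assumptions A.2 and A.3 of the Appendix, for every design,*

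$$R_K\le C\rho_K\le C'\left(k+nK_1^{-2\beta_1}+nK_2^{-2\beta_2}\right), \tag{3}$$

*where $\beta_i$ is the Hölder exponent of $m^i$. Hence the MASE tends to zero if $K_i\to\infty$ and $K_i/n\to0$. If $K_i\asymp n^{r_i}$ with $0<r_i<1$, it is $O(n^{-s})$ with $s=\min_i\min(1-r_i,2\beta_ir_i)$. The largest such exponent is*

$$r=\min_{i=1,2}\frac{2\beta_i}{2\beta_i+1},$$

*obtained for $r_i=1/(2\beta_i+1)$.*

Now let $\mathcal K_n$ be a nonrandom set of candidate pairs $K$. Sums, maxima and minima over $K$ refer to this set. Put $R^*=\min_KR_K$.

**Definition 1**
*A data-driven choice $\hat K\in\mathcal K_n$ is asymptotically optimal if*

$$\frac{L_{\hat K}}{\min_KL_K}\to_p1,\qquad \frac{R_{\hat K}}{R^*}\to_p1,\qquad \frac{\mathbb EL_{\hat K}}{R^*}\to1. \tag{4}$$

The MASE of the selected estimator can be understood as $R_{\hat K}/n$ or as $\mathbb EL_{\hat K}/n$. The definition covers both readings.

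From now on $\hat K$ is a minimizer over $\mathcal K_n$ of

$$\mathrm{GCV}(K)=n^{-1}w_K\|\mathbf Y-P_K\mathbf Y\|^2,\qquad w_K=(1-k/n)^{-2}. \tag{5}$$

GCV charges every fitted direction with the same variance. The error made in doing so is measured by

$$e_K=v_K-\bar\sigma^2d_K .$$

We call the variances *balanced* (Assumption B.1) if for every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that

$$|e_K|\le\varepsilon\rho_K+C_\varepsilon\qquad\text{for all } n \text{ and all } K\in\mathcal K_n. \tag{6}$$

Constant variances give $e_K=0$.

The argument rests on the following calculation. The choice $\hat K$ also minimizes

$$T_K=n\,\mathrm{GCV}(K)-\|\mathbf U\|^2,$$

whose mean is $w_K(\|\mathbf b_K\|^2+n\bar\sigma^2-v_K)-n\bar\sigma^2$. Since $w_K(n-k)-n=w_K^{1/2}k$, we obtain

$$\mathbb ET_K=H_K-w_Ke_K,\qquad H_K=w_K\|\mathbf b_K\|^2+w_K^{1/2}\bar\sigma^2k+w_K\bar\sigma^2(k-d_K). \tag{7}$$

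As $w_K\ge1$ and $d_K\le k$, every candidate, however large, satisfies

$$\rho_K\le H_K\le w_K\{\rho_K+\bar\sigma^2(k-d_K)\}. \tag{8}$$

We shall use the left inequality at $\hat K$ and the right one at the best model.

**Theorem 3**
*Suppose that Assumptions A.2–A.6 of the Appendix hold.*

(a) *For every design sequence with balanced variances (B.1) and every $\varepsilon>0$, there is a constant $C_\varepsilon$, independent of $n$, such that*

$$\mathbb E\max(L_{\hat K},R_{\hat K})\le(1+\varepsilon)\min_KH_K+C_\varepsilon. \tag{9}$$

*In particular, $\mathbb EL_{\hat K}/n$ and $\mathbb ER_{\hat K}/n$ are $O(n^{-r})$.*

(b) *Suppose also that the design satisfies A.1 and has support $[0,1]^2$ (B.2). For almost every design sequence for which B.1 holds and $R^*\to\infty$ (B.3), the three ratios*

$$L_{\hat K}/R^*,\qquad R_{\hat K}/R^*,\qquad \min_KL_K/R^*$$

*tend to 1 in $L^1$. Consequently GCV is asymptotically optimal.*

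## 3 The additional assumptions

### 3.1 When they hold

Balance does not require constant variances. They may vary arbitrarily with $t$, within the bounds of A.2, provided that they are not tied to the covariates.

**Proposition 1**
*Assume A.1–A.3, A.6 and B.2.*

(a) *If the numbers $\sigma_t^2$ do not depend on the design, then B.1 holds for almost every design sequence.*

(b) *If $m$, as an element of $L^2([0,1]^2)$, belongs to none of the spaces $S_K$, then B.3 holds for almost every design sequence.*

### 3.2 Why they cannot be omitted

Each example below satisfies A.1–A.6 and two of B.1–B.3. In all of them $m=0$, $\beta_1=\beta_2=1$, and the errors are Gaussian given the design. Let $q$ and $M$ be the largest powers of two not exceeding $n^{1/3}$ and $n^{2/5}$, respectively. The assertions hold for almost every design sequence and large $n$.

We use the ranks given by Lemma 2 of the Appendix. We also use the following consequences of (7) and of the moment bounds (14), which do not depend on B.1–B.3:

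$$T_K=w_K\{(2-k/n)\bar\sigma^2k-v_K\}+O_p(\sqrt k),\qquad L_K=v_K+O_p(\sqrt k).$$

**Example 1** *(B.1 omitted).* Let the design density be constant on each side of the line $x^1=1/2$, with $P(X^1>1/2)=1/32$. Let the error variance be $1$ on the right half of the square and $1/32$ on the left half. Then eventually $\bar\sigma^2<1/16$. Take $\mathcal K_n=\{(q,q),(M,M)\}$.

For $K=(M,M)$, there are $M/2-O(1)$ scaling functions of $x^1$ that vanish on the left half. Their vectors of design values are linearly independent. The projector $\Pi$ onto their span satisfies $\Pi\le P_K$, so

$$v_K\ge\operatorname{tr}(\Pi\Sigma)=\operatorname{tr}\Pi=M/2-O(1).$$

Since $2\bar\sigma^2k<M/4$, we have $T_{(M,M)}\le-M/5$ with probability tending to one, whereas $T_{(q,q)}=O_p(q)$. Thus GCV selects $(M,M)$ with probability tending to one. Its loss and risk are of order $M$, while those of $(q,q)$ are of order $q$. All limits in (4) fail, and the MASE is of order $n^{-3/5}$ instead of $O(n^{-2/3})$.

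**Example 2** *(B.2 omitted).* Let the design be uniform on $[0,1]\times[0,1/8]$, let $\sigma_t=1$, and take $\mathcal K_n=\{(q,4q),(2q,q)\}$. Then

$$q\le d_{(q,4q)}\le3q/2+O(1),\qquad d_{(2q,q)}\ge2q .$$

The upper bound counts the scaling functions that meet the support. The lower bounds use only the first covariate, and follow from Lemma 2 applied to $(X^1,8X^2)$. Here $T_K=2k-d_K+o_p(q)$, which is at least $17q/2+o_p(q)$ for the first candidate and at most $4q+o_p(q)$ for the second. GCV selects the second with probability tending to one, and the ratios in (4) are asymptotically at least $4/3$.

**Example 3** *(B.3 omitted).* This is the overfitting phenomenon known for AIC (Shibata, 1976). Let the design be uniform on the square, let $\sigma_t=1$, and take $\mathcal K_n=\{(a,a),(2a,2a),(q,q)\}$ with $a=2^{J_0}$. The models are nested, and $(a,a)$ minimizes both loss and risk.

The variables $L_{(a,a)}$ and $D=L_{(2a,2a)}-L_{(a,a)}$ are independent, with laws $\chi^2_{2a-1}$ and $\chi^2_{2a}$. Since $\|\mathbf U\|^2/n\to_p1$, the definition of $T_K$ gives

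$$T_{(2a,2a)}-T_{(a,a)}=4a-D+o_p(1).$$

The event $\{L_{(a,a)}\le1,\ D\ge4a+1\}$ has a fixed positive probability. On it, apart from a set of probability $o(1)$, GCV rejects $(a,a)$. Then $L_{\hat K}\ge L_{(a,a)}+4a+1$ and $R_{\hat K}\ge2R^*$, so all limits in (4) fail.

## Appendix

Assumptions A.1–A.6 restate those of Amato and Antoniadis (2001), with A.5 taken in its weakest case.

**Assumption A.1** The $X_t$ are independent, with a common density that is bounded above and bounded away from zero on its support.

**Assumption A.2** Given the design, the $U_t$ are independent and centered, and $0<\inf_t\sigma_t^2\le\sup_t\sigma_t^2<\infty$.

**Assumption A.3** Each $m^i$ is Hölder of order $\beta_i\ge1$. That is, its derivative of order $\lceil\beta_i\rceil-1$ is Hölder continuous with exponent $\beta_i-\lceil\beta_i\rceil+1$.

**Assumption A.4** $\mathcal K_n$ contains a pair $K^\circ$ with $K_i^\circ\asymp n^{1/(2\beta_i+1)}$.

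**Assumption A.5** $\sup_t\mathbb EU_t^8<\infty$.

**Assumption A.6** There is $\gamma<1$ such that $k\le\gamma n$ for all $K\in\mathcal K_n$.

The added assumptions are the following.

**Assumption B.1** The balance condition (6) holds.

**Assumption B.2** The support in A.1 is $[0,1]^2$.

**Assumption B.3** $R^*\to\infty$.

As usual, the wavelets have $N\ge\max_i\beta_i$ vanishing moments. We use these properties of the construction of Cohen, Daubechies and Vial (1993). The spaces $V_J$ are nested and contain the polynomials of degree less than $N$. The space $V_J$ has an orthonormal basis $\phi_{J,l}$, $0\le l<2^J$, with $\phi_{J,l}$ supported within distance $O(2^{-J})$ of $l2^{-J}$. Each $\phi_{J,l}$ is a translate of $2^{J/2}\varphi(2^J\cdot)$, where $\varphi$ belongs to a fixed finite set of bounded functions. Except in the Haar case, these functions are uniformly continuous on their domains.

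The projection onto $V_J$ is therefore local, is uniformly bounded in the supremum norm, and reproduces polynomials of degree less than $N$. Taylor's formula gives

$$\inf_{g\in V_J}\|m^i-g\|_\infty\le C2^{-J\beta_i}. \tag{10}$$

Below, $c$ and $C$ denote positive constants independent of $n$ and $K$. We write $\|\xi\|_4=(\mathbb E\xi^4)^{1/4}$ for a random variable $\xi$, and $\|A\|_F$ for the Frobenius norm of a matrix $A$.

### Proof of Theorems 1 and 2

These are the usual bias and variance estimates, as in Amato and Antoniadis (2001), written with actual ranks and the supremum norm.

Let $\mathbf b^i$ and $d^i$ be the bias vector and the rank of the $i$th univariate fit. The range of $P_K$ is the sum of the two univariate ranges. Hence

$$\|\mathbf b_K\|^2\le2\|\mathbf b^1\|^2+2\|\mathbf b^2\|^2,\qquad v_K\le2\tau^*(d^1+d^2).$$

Since $R^i\ge\|\mathbf b^i\|^2+\tau_*d^i$, Theorem 1 follows.

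Inequality (3) follows from $v_K\le Ck$, from $\|\mathbf b_K\|^2\le n\inf_{g\in S_K}\|m-g\|_\infty^2$, and from (10). The rest of Theorem 2 is obtained by substitution. ∎

### Two lemmas

The first lemma is the case of Whittle's inequality that we need. The expansion in its proof is familiar from Bonami's lemma (see O'Donnell, 2014). Rio (2009) gives the sharp form of (11).

**Lemma 1**
*Under A.2 and A.5, let $Q=\mathbf U^TA\mathbf U+\mathbf a^T\mathbf U$, where $A$ and $\mathbf a$ are nonrandom and $A$ is symmetric. Then*

$$\|Q-\mathbb EQ\|_4^2\le C(\|A\|_F^2+\|\mathbf a\|^2).$$

*Proof.* Suppose that $S,\Delta\in L^4$ and $\mathbb E(\Delta\mid S)=0$. Expanding, and using $4|S\Delta^3|\le2S^2\Delta^2+2\Delta^4$, we get

$$\mathbb E(S+\Delta)^4\le\mathbb ES^4+8\,\mathbb ES^2\Delta^2+3\,\mathbb E\Delta^4\le(\|S\|_4^2+4\|\Delta\|_4^2)^2 .$$

By induction, martingale differences satisfy

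$$\Big\|\sum_t\Delta_t\Big\|_4^2\le4\sum_t\|\Delta_t\|_4^2. \tag{11}$$

Now $Q-\mathbb EQ$ is the sum of the martingale differences

$$\Delta_t=A_{tt}(U_t^2-\sigma_t^2)+U_t\Big(a_t+2\sum_{s<t}A_{st}U_s\Big).$$

Independence, A.5, and (11) applied to the inner sum give $\|\Delta_t\|_4^2\le C(a_t^2+\sum_{s\le t}A_{st}^2)$. Apply (11) once more. ∎

The second lemma concerns only the design. It is needed because (5) counts the columns of the design matrix rather than its rank. It is not used for Theorem 3(a).

**Lemma 2**
*Assume A.1 and B.2, and let $M=2^J$ be the largest power of two not exceeding $n^{2/5}$. Almost surely, for all large $n$:*

(i) *if $\max(K_1,K_2)\le M$, then evaluation at the design is injective on $S_K$, $d_K=k-1$, and $\max_t(P_K)_{tt}\le4n^{-1/6}$;*

(ii) *if $\max(K_1,K_2)>M$, then $d_K\ge M$.*

*Proof.* Write $\operatorname{osc}$ for supremum minus infimum. If $h\in V_J$, the coefficients of $h-h(0)$ are at most $C2^{-J/2}\operatorname{osc}h$ in absolute value. Only boundedly many basis functions are nonzero at any point. By uniform continuity there is thus an integer $\ell$, independent of $J$ and $h$, such that $h$ oscillates by at most $\frac14\operatorname{osc}h$ on each dyadic interval of length $2^{-J-\ell}$. For Haar functions, take $\ell=0$.

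There are $O(n^{4/5})$ dyadic squares of this side length, and the expected number of design points in each is at least $cn^{1/5}$. By the Chernoff bound and the Borel–Cantelli lemma, eventually each contains at least $n^{1/6}$ points.

Let $g=g_1+g_2\in S_{(M,M)}$. On each square its oscillation is at most

$$\tfrac14(\operatorname{osc}g_1+\operatorname{osc}g_2)=\tfrac14\operatorname{osc}g\le\tfrac12\|g\|_\infty .$$

So $|g|\ge\frac12\|g\|_\infty$ throughout some square, and

$$\sum_tg(X_t)^2\ge\tfrac14n^{1/6}\|g\|_\infty^2. \tag{12}$$

This proves (i), since $\dim S_K=k-1$ and $(P_K)_{tt}=\sup_{0\ne g\in S_K}g(X_t)^2/\sum_sg(X_s)^2$. In case (ii), $S_K$ contains an $M$-dimensional subspace of $S_{(M,M)}$, on which evaluation is injective. ∎

### Proof of Theorem 3

For $u>0$ we have $|x|\le u+x^4/u^3$. Hence, if random variables $\xi_K$ and positive numbers $s_K$ satisfy $\|\xi_K\|_4^2\le Cs_K$, then

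$$\mathbb E\max_K(|\xi_K|-\varepsilon s_K)_+\le\sum_K\frac{\mathbb E\xi_K^4}{(\varepsilon s_K)^3}\le\frac{C^2}{\varepsilon^3}\sum_K\frac1{s_K}. \tag{13}$$

(a) By definition,

$$T_K=w_K\|\mathbf b_K\|^2+2w_K\mathbf b_K^T\mathbf U+\mathbf U^T\{(w_K-1)I-w_KP_K\}\mathbf U .$$

The matrix in braces has eigenvalue $-1$ with multiplicity $d_K$, and its other eigenvalues equal $w_K-1$. By A.6, $w_K-1\le Ck/n$, so its squared Frobenius norm is at most $Ck$. Lemma 1, applied to this expression and to (2), gives

$$\|T_K-\mathbb ET_K\|_4^2\le C\rho_K,\qquad\|L_K-R_K\|_4^2\le Cd_K\le C'\rho_K. \tag{14}$$

The levels are dyadic and $\rho_K\ge c\sqrt{K_1K_2}$, so

$$\sum_K\rho_K^{-1}\le C\sum_{J_1,J_2\ge0}2^{-(J_1+J_2)/2}\le C'.$$

Fix $0<\varepsilon<1$. Apply (13) with $s_K=\rho_K$ to both families in (14). Combine the result with B.1, with (7), and with $R_K\le\rho_K+e_K$. Since $w_K$ is bounded, we obtain a random variable $W\ge0$ with $\mathbb EW\le C_\varepsilon$ such that, simultaneously for all $K$,

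$$|T_K-H_K|\le\varepsilon\rho_K+W,\qquad\max(L_K,R_K)\le(1+\varepsilon)\rho_K+W .$$

By (8) and the minimizing property of $\hat K$, every $K$ satisfies

$$(1-\varepsilon)\rho_{\hat K}\le T_{\hat K}+W\le T_K+W\le(1+\varepsilon)H_K+2W .$$

Therefore

$$\mathbb E\max(L_{\hat K},R_{\hat K})\le\frac{(1+\varepsilon)^2}{1-\varepsilon}\min_KH_K+C'_\varepsilon,$$

which is (9) after renaming $\varepsilon$. By (8), (3) and A.4, we have $H_{K^\circ}\le C\rho_{K^\circ}=O(n^{1-r})$. This gives the rate.

(b) Let $K^*$ minimize $R_K$. Since $\beta_i\ge1$,

$$c\,d_{K^*}\le R^*\le R_{K^\circ}=O(n^{1/3})=o(M).$$

So $K^*$ eventually falls under case (i) of Lemma 2. Its nominal dimension is $d_{K^*}+1=O(n^{1/3})$, which gives $w_{K^*}\to1$ and $R^*=\rho_{K^*}-\bar\sigma^2+e_{K^*}$. By B.1 and B.3, $\rho_{K^*}/R^*\to1$. Then (8) gives $H_{K^*}/R^*\to1$.

Let $Z$ be any of the three ratios in the statement. By (9) and B.3,

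$$\limsup_n\mathbb EZ\le1. \tag{15}$$

For the lower bound, note that $R_K\ge cd_K$ and that $\mathcal K_n$ has $O(\log^2n)$ elements. Lemma 2 gives

$$\sum_KR_K^{-1}\le C\sum_Kk^{-1}+CM^{-1}\log^2n\le C'.$$

By (14), we may apply (13) to $\xi_K=L_K-R_K$ with $s_K=R_K$. For $0<\varepsilon<1$ this gives $L_K\ge(1-\varepsilon)R_K-W'$ for all $K$, where $W'\ge0$ and $\mathbb EW'\le C_\varepsilon$. Hence $Z\ge1-\varepsilon-W'/R^*$, and so $\mathbb E(1-Z)_+\to0$. Together with (15), this yields

$$\mathbb E|Z-1|=\mathbb EZ-1+2\,\mathbb E(1-Z)_+\to0 .$$

The three limits in (4) follow. ∎

### Proof of Proposition 1

(a) We use the transposition argument for random permutations of Maurey (1979). Condition only on the unordered set of the first $n$ design points, and suppose that it satisfies the conclusions of Lemma 2. These conclusions do not depend on the order of the points.

Fix $K$, and label the points so that the corresponding diagonal entries of $P_K$ are $p_1\ge\dots\ge p_n\ge0$. The observation times $\pi(1),\dots,\pi(n)$ of these points form a uniform random permutation. Thus $v_K=\sum_jp_j\sigma^2_{\pi(j)}$ has mean $\bar\sigma^2d_K$.

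Reveal $\pi(1),\pi(2),\dots$ in turn. The completions of two possible values of $\pi(j)$ are matched by exchanging $\pi(j)$ with a later entry, which changes $v_K$ by at most $Cp_j$. The $j$th increment of the resulting martingale is therefore bounded by $Cp_j$.

In case (i) of Lemma 2, $\sum_jp_j^2\le4kn^{-1/6}$. In case (ii), $\sum_jp_j^2\le k\le k^2/M$. In both cases the sum is at most $4k^2n^{-1/6}$, and the Azuma–Hoeffding inequality gives

$$P(|e_K|>\varepsilon k)\le2\exp(-c\varepsilon^2n^{1/6}).$$

Sum over the $O(\log^2n)$ candidates and apply the Borel–Cantelli lemma. In view of Lemma 2, $\max_K|e_K|/k\to0$ almost surely. This implies (6), since finitely many values of $n$ can be absorbed in $C_\varepsilon$.

(b) Fix $j\ge J_0$. The population Gram matrix of $m$ together with a basis of $S_{(2^j,2^j)}$ is positive definite. By the strong law of large numbers there is $c_j>0$ such that, eventually, $\|\mathbf b_K\|^2\ge c_jn$ whenever $\max(K_1,K_2)\le2^j$. By Lemma 2, all other candidates eventually have $R_K\ge cd_K\ge c2^j$. Hence $\liminf R^*\ge c2^j$ for every $j$. ∎
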